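\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\avg}{\operatorname{avg}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Learning Discrete-time LQG Mean Field Social Control from Local States: Logarithmic Experiments for Controllable Coupled Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers discounted linear-quadratic-Gaussian mean field (MF) social control of $N$ agents with unknown dynamics and possibly indefinite weights. Zhang, Wang and Chen learned the two associated Riccati equations from exact expected trajectories of two agents and of the MF state, given stabilizing gains. We learn them from one noisy run in which each agent observes only its own state, with no stabilizing gain and no communication link. We assume Gaussian noise, sub-Gaussian initial states, controllability, strict feasibility of the Riccati inequalities, and a nonzero MF coupling in the dynamics. The agents pool their measurements by relaying phases through the unknown coupling. For every energy level $\En\ge C_0\log N$, the run takes $O(\log(N\En))$ steps and input energy $O(\En)$ per agent. Policy iteration then reaches a root mean square error $O((N\En)^{-1/2})$ at any fixed confidence level. The constants depend on the plant and the confidence level. Under explicit nondegeneracy conditions, no central planner attains a better order, and the least sum of duration and energy with which a local learner reaches accuracy $N^{-1/2}$ is $\Theta(\log N)$. Without coupling, that sum is $\Omega(N)$.
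\end{abstract}

\section{Introduction}
Mean field (MF) models describe large populations whose members interact through an average. The theory began with \cite{HCM07,LL07}. Its main attraction is that an agent can act almost optimally while watching only its own state.

In MF social control, the agents jointly minimize the sum of their costs. Asymptotically optimal decentralized laws for the linear-quadratic-Gaussian (LQG) case were constructed in \cite{HCM12}. Their stability was studied in \cite{WZZ20}, and an $O(1/N)$ loss per agent was obtained in \cite{HY21}. If the MF state is shared, a linear law is exactly optimal for finite $N$ \cite{AM15}. All these designs use the system matrices.

Reinforcement learning (RL) addresses the case of unknown matrices. Policy iteration (PI) was developed for continuous-time social control in \cite{XWS}, and for finite populations with multiplicative noise and indefinite weights in \cite{GWW}. In both works the dynamics are uncoupled. The closest work to ours is that of Zhang, Wang and Chen \cite{ZWC}, which allows coupled dynamics and indefinite weights. Its Theorems 1--2 give convergence of PI for two algebraic Riccati equations (AREs). Its Theorems 3--4 give the same convergence for unknown dynamics. They require stabilizing initial gains, rank conditions, and the \emph{exact expectations} of the MF state and of the difference of two agents' states. They therefore give no guarantee for a finite experiment, and they use information that a decentralized agent does not have.

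Quantitative guarantees are known when data are pooled. In \cite{Gag}, an operator who sees all agents obtains a regret bound for MF teams. In \cite{FedID,FedLQR}, a server reduces the sample cost per agent in proportion to the number of agents. We know of no published result that obtains this gain for coupled MF systems from local states alone. One obstacle is that an agent's own noise has order one, whereas the pooled estimate has precision $N^{-1/2}$. Reading that estimate by plain averaging would take order $N$ observations.

We show that order $\log N$ observations suffice. The contributions are as follows.
\begin{itemize}
\item We strengthen the learning theorems of \cite{ZWC} to a finite-sample theorem for one run, without expectations, MF measurements, stabilizing gains or rank hypotheses on the data (Theorem~\ref{thm:main}). The error is $O((N\En)^{-1/2})$ once the energy level $\En$ exceeds $C_0\log N$. The result needs Assumptions~\ref{A1}--\ref{A3} below, nonzero coupling, and the participation of all agents on a common clock. We also bound the social cost of the learned laws (Theorem~\ref{thm:cost}).
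\item For nondegenerate plants, we show that this error order is optimal even for a central planner, and that logarithmic duration plus energy is necessary for a local learner (Theorem~\ref{thm:low}). For comparison, sampled trajectories of the kind collected in \cite{ZWC}, with stable deviation dynamics, need duration plus energy $\Omega(N)$ to reach accuracy $N^{-1/2}$.
\end{itemize}

Several ideas in the construction come from other fields. Signaling through a plant goes back to \cite{Wit}, and periodic simultaneous stabilization to \cite{KPT}. Phase modulation for averaging at a fusion center appears in \cite{TN}. Amplification of a weak bias by a population appears in \cite{FHK,DKNV}. Reading digits from an expanding map underlies phase estimation \cite{Kit} and chaotic analog codes \cite{CW}. Our decoder is an analog version of tree codes with suffix-distance decoding \cite{Sch,FGOS}. In the present problem, no sender knows the message to the required precision, and the channel is the unknown, possibly unstable plant itself.

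Section~\ref{sec:prob} states the problem. Section~\ref{sec:mb} treats PI with an approximate model. Section~\ref{sec:mf} presents the learning algorithm and the main theorem. Section~\ref{sec:low} gives lower bounds, and Section~\ref{sec:con} concludes. Proofs are in the appendices.

We use the following notation. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|z\|_Q^2=z^\top Qz$, $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and $X^\dagger$ is the pseudoinverse. The vectors $\mathbf e_l$ form the standard basis of $\mathbb R^m$. We write $\iota=\sqrt{-1}$, $\chi(t)=\exp(2\pi\iota t)$, and $|t|_{\mathbb Z}$ for the distance from $t$ to $\mathbb Z$. The average over all agents is $\avg_i$, and $\M=\mathbf 1\mathbf 1^\top/N$. Positive constants $C,c$ may change between lines. They may depend on the plant, the cost, the distribution parameters and the confidence level, but never on $N$ or $\En$.

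\section{Problem Description}\label{sec:prob}
Consider $N\ge2$ agents with states $x_{ik}\in\mathbb R^n$ and inputs $u_{ik}\in\mathbb R^m$, governed by
\begin{equation}\label{sys}
x_{i,k+1}=Ax_{ik}+Gx_k^{(N)}+Bu_{ik}+Dw_{ik},\qquad x_k^{(N)}=\avg_i x_{ik}.
\end{equation}
The matrices $A,G,B,D$ are unknown. The social cost is
\[
J_{soc}(u)=\sum_{i=1}^N\E\sum_{k=0}^\infty\gamma^k\big(\|x_{ik}-\Gamma x_k^{(N)}\|_Q^2+\|u_{ik}\|_R^2\big),
\]
where $\gamma\in(0,1)$, $\Gamma$ and the symmetric matrices $Q,R$ are known. Put $F=A+G$ and $\bar Q=(I-\Gamma)^\top Q(I-\Gamma)$. The stacked state $x_k$ has system matrices
\[
\mathbf A=(I-\M)\otimes A+\M\otimes F,\qquad \mathbf B=I\otimes B.
\]

\begin{assumption}\label{A1}
The $w_{ik}$ are independent $\mathcal N(0,\sigma^2I)$ vectors. The $x_{i0}$ are independent of each other and of the noise, have a common mean $\bar x_0$, and satisfy $\E\exp(\|x_{i0}\|^2/\sigma_0^2)\le2$ for some $\sigma_0>0$.
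\end{assumption}

\begin{assumption}\label{A2}
The pairs $(A,B)$ and $(F,B)$ are controllable.
\end{assumption}

\begin{assumption}\label{A3}
Some symmetric $\tilde P$ satisfies
\[
\mathcal H(\tilde P):=\begin{bmatrix}\gamma A^\top\tilde PA-\tilde P+Q&\gamma A^\top\tilde PB\\ \gamma B^\top\tilde PA&R+\gamma B^\top\tilde PB\end{bmatrix}>0,
\]
and some symmetric $\tilde\Pi$ satisfies the same inequality with $(F,\bar Q)$ in place of $(A,Q)$.
\end{assumption}

Let $(P,K)$ be the solution of
\begin{equation}\label{are}
P=\gamma A^\top P(A-BK)+Q,\qquad K=\gamma(R+\gamma B^\top PB)^{-1}B^\top PA
\end{equation}
with $P$ symmetric, $R+\gamma B^\top PB>0$ and $\sqrt\gamma(A-BK)$ Schur. Let $(\Pi,K+\bar K)$ be the corresponding solution for $(F,\bar Q)$. These are the matrices sought in \cite{ZWC}. Their existence and uniqueness are shown in the proof of Theorem~\ref{thm:pi}.

\begin{remark}
Assumption~\ref{A3} is Assumption 4 of \cite{ZWC}, and it also covers the semidefinite case treated there. Indeed, given a solution of \eqref{are} as above, let $X-\gamma(A-BK)^\top X(A-BK)=I$. In the variables $x$ and $v=u+Kx$, the quadratic form of $\mathcal H(P-tX)$ is
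\[
\|v\|^2_{R+\gamma B^\top PB}+t\|x\|^2+t\,O(\|x\|\|v\|+\|v\|^2),
\]
which is positive definite for small $t>0$.

Assumption~\ref{A2} replaces the rank conditions of \cite{ZWC}. Those conditions make the expected trajectories span $\mathbb R^n$. They thus force controllability of $(A,B)$, and of $(F,B)$ if $\bar x_0=0$. For $\bar x_0\ne0$ they may hold with $(F,B)$ uncontrollable, a case we do not cover. Assumption~\ref{A1} is stronger than the second-moment conditions that suffice when expectations are given.
\end{remark}

\begin{definition}
A procedure is \emph{local} if the inputs and estimates of agent $i$ depend only on its own state history, on $i$, $N$, the time and the known parameters, and possibly on a random seed shared in advance. In a run of duration $T$, the \emph{energy} of agent $i$ is $\sum_{k<T}\|u_{ik}\|^2$.
\end{definition}

\begin{problem}
Find a local procedure that estimates $(P,K,\Pi,\bar K)$ from one run of \eqref{sys} as accurately as its duration and energy permit.
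\end{problem}

\section{Model-based MF Social Control Design}\label{sec:mb}
We first record how PI behaves on an approximate model $(\hat A,\hat B)$. Start from Kleinman's gain \cite{Kle}
\begin{equation}\label{init}
K^{(0)}=\hat B^\top(\hat A^\top)^n\Big(\sum_{j=0}^n\hat A^j\hat B\hat B^\top(\hat A^\top)^j\Big)^{-1}\hat A^{n+1}.
\end{equation}
With $\hat A_k=\hat A-\hat BK^{(k)}$, iterate
\begin{equation}\label{pi}
P^{(k)}=\gamma\hat A_k^\top P^{(k)}\hat A_k+K^{(k)\top}RK^{(k)}+Q,\qquad
K^{(k+1)}=\gamma(R+\gamma\hat B^\top P^{(k)}\hat B)^{-1}\hat B^\top P^{(k)}\hat A.
\end{equation}
The next theorem combines known arguments on PI \cite{Hew,BM} and on Riccati perturbation \cite{MTR}. We include a proof because we need constants that are uniform in the model.

\begin{theorem}\label{thm:pi}
Suppose Assumptions~\ref{A2} and \ref{A3} hold. There are $\eta_0,C>0$ and $\lambda\in(0,1)$ such that, whenever $\eta=\|\hat A-A\|+\|\hat B-B\|\le\eta_0$, the iteration \eqref{init}--\eqref{pi} is well defined and, for all $k\ge0$,

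a) $\sqrt\gamma(A-BK^{(k)})$ is Schur;

b) $P^{(k)}\ge P^{(k+1)}$;

c) $\|P^{(k)}-P\|+\|K^{(k)}-K\|\le C(\eta+\lambda^{2^k})$.

\noindent The same holds with $(F,\bar Q,\Pi,K+\bar K)$ in place of $(A,Q,P,K)$.
\end{theorem}
\begin{proof}See Appendix~\ref{appA}.\end{proof}

\section{Data-driven MF Social Control Design}\label{sec:mf}
The expected trajectories used in \cite{ZWC} are trajectories of the deviation system $(A,B)$ and the mean system $(F,B)$. We let every agent estimate the impulse responses of these systems,
\[
H_A=[B,AB,\dots,A^nB],\qquad H_F=[B,FB,\dots,F^nB],\qquad h=(H_A,H_F).
\]
If $H_0,\dots,H_n$ are the blocks of $H_A$, then
\begin{equation}\label{real}
B=H_0,\qquad A=[H_1,\dots,H_n][H_0,\dots,H_{n-1}]^\dagger,
\end{equation}
and $F$ is obtained from $H_F$ in the same way. By Assumption~\ref{A2}, these formulas are smooth near $h$. They assign a \emph{model} $(\hat A,\hat F,\hat B)$ to each estimate of $h$, so our method is an indirect one. They also show that $H_F\ne H_A$ when $G\neq0$.

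\subsection{Matrix approximation from local states}
The only design parameter is the energy level $\En\ge1$. Put
\[
L_*=\lceil\log_2\sqrt{N\En}\rceil,\qquad\beta=\sqrt{\En/L_*},\qquad\rho=\beta^{-1/2}.
\]
Split the agents into two groups $S_0$ and $S_1$ of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Let $a_i=1$ on $S_0$ and $a_i=-|S_0|/|S_1|$ on $S_1$. Then $\sum_ia_i=0$, $1/2\le|a_i|\le1$, and each group has at least $N/3$ members. We fix a universal number $\omega_*$ given by the following lemma.

\begin{lemma}\label{lem:code}
There is $\omega_*\in[1,2]$ such that, for all $t\in[1,2)$ and $\ell\ge30$, more than $\ell/10$ of the indices $j\in\{0,\dots,\ell-1\}$ satisfy
$\max\{|2^jt|_{\mathbb Z},|2^j\omega_*t|_{\mathbb Z}\}\ge1/4$.
\end{lemma}
\begin{proof}See Appendix~\ref{appA}.\end{proof}

The procedure has four components. Any undefined quantity is set to zero; this will not occur on the event that we analyze.

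\emph{1) Coarse model.} Let $\tau=m(n+1)$. Define $v_0,\dots,v_{\tau-1}$ by $v_{(l-1)(n+1)}=\mathbf e_l$ for $1\le l\le m$, and $v_k=0$ otherwise. Agent $i$ applies $u_{ik}=\sqrt\En a_iv_k$ and then $u_{i,\tau+k}=\sqrt\En v_k$, for $0\le k<\tau$.

It fits a linear system $(A_i^0,B_i^0)$ by least squares to the inputs $v_k$ and the states $x_{ik}/(\sqrt\En a_i)$, $0\le k\le\tau$. A second fit, to the states
\begin{equation}\label{second}
\big(x_{i,\tau+k}-(A_i^0)^kx_{i\tau}\big)/\sqrt\En,\qquad0\le k\le\tau,
\end{equation}
gives a state matrix $F_i^0$. The impulse responses of $(A_i^0,B_i^0)$ and $(F_i^0,B_i^0)$ form the coarse estimate $h_i^0$ of $h$. Let $M_i$ be the resulting estimate of $H_F-H_A$.

\emph{2) Slots and probes.} Write $U(A,B)=-[A^{n-1}B,\dots,B]^\dagger A^n$. For a controllable pair, the $n$ inputs stacked in $U(A,B)x$ steer $x$ to zero. A \emph{slot} with amplitudes $s_i\in\mathbb R$ and channel $l$ lasts $9n$ steps.
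\begin{itemize}
\item Agent $i$ reads its state $x$ and applies the $n$ inputs $U(F_i^0,B_i^0)x$. It then reads its state $x'$ and applies $U(A_i^0,B_i^0)x'$. Let $t$ be the time reached.
\item At times $t,\dots,t+7n-1$ its input is zero, except for the pulse $u_{i,t+6n-1}=s_i\mathbf e_l$.
\end{itemize}
Let $p_i(z)=\det(zI-\hat A_i)\det(zI-\hat F_i)$, computed from the agent's \emph{current} estimate of $h$. For $6n\le k\le7n$, let $\sum_{r<6n}q_{ikr}z^r$ be the remainder of $z^k$ modulo $p_i^3$. The agent subtracts its predicted free response and records
\begin{equation}\label{record}
x_{i,t+k}-\sum_{r<6n}q_{ikr}x_{i,t+r}.
\end{equation}
A \emph{probe} consists of $m$ slots with the same amplitudes and channels $l=1,\dots,m$. It yields a matrix $Y_i$ of the size of $H_A$, with \eqref{record} as column $l$ of block $k-6n$.

\emph{3) Relay.} A \emph{stage} of length $L$ has rounds $j=0,\dots,L-1$, with amplitude levels $\beta_j=\beta\sqrt{1+L2^{-j}}$. Round $0$ begins with two probes, with $s_i=\beta_0a_i$ and with $s_i=\beta_0$. The two matrices $Y_i/s_i$ measure $H_A$ and $H_F$. Thus agent $i$ obtains a measurement $\hat\vartheta_i$ of each entry $\vartheta$ of $h$.

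For each entry and each $\omega\in\{1,\omega_*\}$, the agent sets $z_{i0}=\chi(\omega\hat\vartheta_i)$. We suppress the entry and $\omega$ in the notation. Round $j$ contains two probes for each entry, each $\omega$ and each group $S$. The members of $S$ use $s_i=\beta_j\Re z_{ij}$ in the first and $s_i=\beta_j\Im z_{ij}$ in the second. Each $i\notin S$ uses $s_i=0$, records $Y_i'$ and $Y_i''$, and computes
\begin{equation}\label{relay}
y_{ij}=\frac{N}{|S|\beta_j}\,\frac{\langle M_i,Y_i'\rangle+\iota\langle M_i,Y_i''\rangle}{\langle M_i,M_i\rangle},\qquad
z_{i,j+1}=f(y_{ij}),\qquad f(y)=\frac{y^2}{\max\{|y|,1/4\}^2}.
\end{equation}
Each round doubles the phase of the group averages. Individual errors nearly cancel in these averages, so round $j$ displays the phase of $\chi(2^j\omega\vartheta)$ although no agent knows $\vartheta$ precisely.

\emph{4) Decoding.} For agent $i$, round $j$ \emph{contradicts} $t\in\mathbb R$ if, for some $\omega$, either $y_{ij}=0$ or the angle between $y_{ij}$ and $\chi(2^j\omega t)$ is at least $\pi/4$. The \emph{depth} of $t$ is the largest $\ell\in\{0,\dots,L\}$ such that at least $\ell/20$ of the last $\ell$ rounds contradict $t$.

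At the end of the stage, the agent replaces its estimate of $\vartheta$ by a number of least depth within distance $\rho$ of the corresponding entry of $h_i^0$. The depth is piecewise constant, so this is a finite search. Ties are broken by a fixed rule.

The run consists of component 1, then $L_*$ idle slots with $s_i=0$, and then a sequence of stages. Their lengths are the distinct numbers $\lceil L_*/2^r\rceil$, $r\ge0$, in increasing order. The first length is $1$, the last is $L_*$, each is at most twice the preceding one, and their sum is $O(L_*)$.

\begin{lemma}\label{lem:est}
Suppose Assumptions~\ref{A1} and \ref{A2} hold and $G\ne0$. Let $\delta\in(0,1)$. There are $C_0,C$ such that the following holds for all $N\ge2$, $\En\ge C_0\log N$ and $i_0\in\{1,\dots,N\}$. The run lasts at most $C\log(N\En)$ steps. With probability at least $1-\delta$, every agent spends energy at most $C\En$, and the largest entrywise error $\eta_i$ of agent $i$'s final estimate of $h$ satisfies
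\[
\max_i\eta_i\le2\rho,\qquad \eta_{i_0}^2+\avg_i\eta_i^2\le\frac{C}{N\En}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{appB}.\end{proof}

\subsection{Local MF social control algorithm design}
Combining the estimation procedure with PI gives the following algorithm.

\begin{algorithm}[H]
\caption{MF social control from local states (agent $i$)}\label{alg}
\begin{algorithmic}[1]
\State Compute the coarse estimate $h_i^0$ and run $L_*$ idle slots.
\State Run the stages, updating the estimate of $h$ after each one.
\State Form $(\hat A_i,\hat F_i,\hat B_i)$ by \eqref{real}.
\State Apply \eqref{init}--\eqref{pi} to $(\hat A_i,\hat B_i,Q)$ to obtain $P_i^{(k)}$ and $K_i^{(k)}$.
\State Apply \eqref{init}--\eqref{pi} to $(\hat F_i,\hat B_i,\bar Q)$ to obtain $\Pi_i^{(k)}$ and $K_i^{(k)}+\bar K_i^{(k)}$.
\end{algorithmic}
\end{algorithm}

Denote the error of agent $i$ after $k$ iterations by
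\[
\varepsilon_{ik}=\|P_i^{(k)}-P\|+\|K_i^{(k)}-K\|+\|\Pi_i^{(k)}-\Pi\|+\|\bar K_i^{(k)}-\bar K\|.
\]
Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{A1}--\ref{A3} hold and $G\ne0$. Let $\delta\in(0,1)$. There are $C_0,C>0$ and $\lambda\in(0,1)$ such that, for all $N\ge2$, $\En\ge C_0\log N$ and $i_0\in\{1,\dots,N\}$, the local Algorithm~\ref{alg} uses one run of at most $C\log(N\En)$ steps and, with probability at least $1-\delta$,

a) every agent spends energy at most $C\En$;

b) for all $i$ and $k$, the matrices $\sqrt\gamma(A-BK_i^{(k)})$ and $\sqrt\gamma\big(F-B(K_i^{(k)}+\bar K_i^{(k)})\big)$ are Schur, $P_i^{(k)}\ge P_i^{(k+1)}$ and $\Pi_i^{(k)}\ge\Pi_i^{(k+1)}$;

c) for all $k$,
\[
\varepsilon_{i_0k}+\big(\avg_i\varepsilon_{ik}^2\big)^{1/2}\le C\Big(\frac1{\sqrt{N\En}}+\lambda^{2^k}\Big).
\]
The constants can be chosen uniformly on a neighborhood of $(A,G,B)$.
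\end{theorem}
\begin{proof}See Appendix~\ref{appB}.\end{proof}

For $\En=C_0\log N$, the run has logarithmic duration and bounded average input power, and $O(\log\log N)$ policy iterations reach the statistical error. The agents need not know $D$, $\sigma$ or any bound on the system matrices, although the threshold $C_0$ depends on them.

We next evaluate the learned laws. Let $J^*$ be the infimum of $J_{soc}$ over all centralized nonanticipative controls with $\E\sum_k\gamma^k(\|x_k\|^2+\|u_k\|^2)<\infty$.

\begin{theorem}\label{thm:cost}
In the setting of Theorem~\ref{thm:main}, with $C_0$ sufficiently large, stop PI at an index $k$ with $\lambda^{2^k}\le(N\En)^{-1/2}$. Use the resulting gains $K_i,\bar K_i$ in a new, independent run. With probability at least $1-\delta$ over the training run, the following hold.

a) The law $u_{ik}=-K_ix_{ik}-\bar K_ix_k^{(N)}$, of the form returned in \cite[Algorithm 1]{ZWC}, satisfies
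\[0\le(J_{soc}-J^*)/N\le C/(N\En).\]

b) Suppose also that $\sqrt\gamma(F-BK)$ is Schur and $\bar x_0$ is known. Let $\bar x_{ik}=(\hat F_i-\hat B_i(K_i+\bar K_i))^k\bar x_0$. The local law $u_{ik}=-K_ix_{ik}-\bar K_i\bar x_{ik}$ satisfies
\[0\le(J_{soc}-J^*)/N\le C/N.\]
\end{theorem}
\begin{proof}See Appendix~\ref{appB}.\end{proof}

The extra stability condition in b) is not caused by learning. Even with exact gains, $F-BK$ governs the difference between the MF state and its deterministic approximation; compare \cite{WZZ20}.

\section{Lower Bounds}\label{sec:low}
In this section the initial states are zero and $\Sigma=\sigma^2DD^\top>0$. Consider two segments of plants through $(A,G,B)$:
\[
\Theta_B=\{(A,G,(1+t)B):0\le t\le t_0\},\qquad
\Theta_A=\{((1+t)A,G-tA,B):0\le t\le t_0\}.
\]
Let $T,\En\ge1$. A procedure of duration $T$ \emph{achieves} $(\varepsilon,T,\En)$ on a segment if the following holds for each plant in it. With probability at least $3/4$, all agents spend energy at most $\En$ and the estimate of $P$ has error at most $\varepsilon$. For a local procedure, only the estimate of agent $1$ is tested.

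\begin{theorem}\label{thm:low}
Suppose Assumptions~\ref{A1}--\ref{A3} hold with $x_{i0}=0$ and $\Sigma>0$, and let $t_0>0$ be sufficiently small. If $K^\top RK\ne0$ and a procedure achieves $(\varepsilon,T,\En)$ on $\Theta_B$, then

a) $\varepsilon\ge c(N\En)^{-1/2}$, even if a planner sees all states and chooses all inputs;

b) $\varepsilon\ge c\exp(-C(T+\En))$ if the procedure is local;

c) $\varepsilon\ge c\,\En^{-1/2}$ if the procedure is local and $G=0$.

\noindent Suppose instead that $P\ne Q$ and $N\ge3$. Let $u_{ik}=-K_0x_{ik}+v_{ik}$, where $A-BK_0$ is Schur and each agent's exploration signal $v_i$ is prescribed and has energy at most $\En$. Then

d) any estimator based on $(x_{1k},x_{2k},x_k^{(N)})_{k\le T}$ that finds $P$ within $\varepsilon$ with probability at least $3/4$ throughout $\Theta_A$ has $\varepsilon\ge c(T+\En)^{-1/2}$.
\end{theorem}
\begin{proof}See Appendix~\ref{appC}.\end{proof}

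Part a) matches the error in Theorem~\ref{thm:main}. For $G\ne0$, part b) and Theorem~\ref{thm:main} show that the least $T+\En$ with which a local procedure reaches accuracy $N^{-1/2}$ is $\Theta(\log N)$ as $N\to\infty$. It is $\Omega(N)$ without coupling, by c). It is also $\Omega(N)$ for the sampling scheme of \cite{ZWC} under the conditions of d). The same proofs apply to estimating $K$ whenever its derivative along the segment is nonzero.

For example, take $A=-2$, $G=4$, $B=D=\sigma=Q=R=1$ and $\Gamma=0$. No gain $K_0$ makes both $A-BK_0$ and $F-BK_0$ Schur. Theorem~\ref{thm:main} nevertheless applies, as do parts a), b) and d), the last with $K_0=-2$.

\section{Conclusion}\label{sec:con}
Under Assumptions~\ref{A1}--\ref{A3}, a nonzero MF coupling lets agents who see only their own states learn the social AREs in one run of logarithmic duration. For nondegenerate plants, the error order and the logarithmic threshold are both optimal. We have not optimized the constants, which deteriorate as the coupling or controllability becomes weak, and we make no claim about practical performance at moderate $N$. The dependence on $n$ and $m$ and the case of non-Gaussian noise remain open.

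\appendices
\section{Proofs of Theorem~\ref{thm:pi} and Lemma~\ref{lem:code}}\label{appA}
\begin{proof}[Proof of Theorem~\ref{thm:pi}]
For small $\eta_0$, the model is controllable and its matrix $\mathcal H(\tilde P)$ is at least $\mu I$, for a fixed $\mu>0$.

We first check that $\hat A_0$ is Schur. The vector $-K^{(0)}x$ is the first entry of the unique least-norm sequence $u=(u_0,\dots,u_n)$ that steers $x$ to zero. Suppose $\hat A_0x=\zeta x$ with $x\ne0$ and $|\zeta|\ge1$. Then $(u_1,\dots,u_n,0)$ steers $\zeta x$ to zero and has norm at most $\|\zeta u\|$. By uniqueness it equals $\zeta u$, so $u=0$. This gives $\hat Ax=\zeta x$ and $\hat A^{n+1}x=0$, a contradiction.

For a gain $Z$ and a symmetric $X$, put
\[
\mathcal T_Z(X)=\gamma(\hat A-\hat BZ)^\top X(\hat A-\hat BZ)+Z^\top RZ+Q,\qquad R_X=R+\gamma\hat B^\top X\hat B.
\]
If $R_X>0$ and $Z_X=\gamma R_X^{-1}\hat B^\top X\hat A$, then
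\begin{equation}\label{square}
\mathcal T_Z(X)=\mathcal T_{Z_X}(X)+(Z-Z_X)^\top R_X(Z-Z_X).
\end{equation}
Also $\mathcal T_Z(\tilde P)-\tilde P\ge\mu(I+Z^\top Z)$ for every $Z$.

Suppose $\sqrt\gamma\hat A_k$ is Schur, and let $X_k=P^{(k)}-\tilde P$. Then
\begin{equation}\label{lyap}
X_k-\gamma\hat A_k^\top X_k\hat A_k\ge\mu(I+K^{(k)\top}K^{(k)}).
\end{equation}
Hence $X_k\ge\mu(I+K^{(k)\top}K^{(k)})$ and $R_{P^{(k)}}\ge\mu I$. By \eqref{square}, $\mathcal T_{K^{(k+1)}}(P^{(k)})\le P^{(k)}$. It follows that $X_k-\gamma\hat A_{k+1}^\top X_k\hat A_{k+1}\ge\mu I$, so $\sqrt\gamma\hat A_{k+1}$ is Schur. Iterating the monotone map $\mathcal T_{K^{(k+1)}}$ gives
\begin{equation}\label{mono}
P^{(k+1)}\le\mathcal T_{K^{(k+1)}}(P^{(k)})\le P^{(k)}.
\end{equation}
This proves b) by induction.

Since $X_0$ is continuous in the model, all $X_k$ and $K^{(k)}$ are uniformly bounded. Replacing $\hat A_k$ by $A-BK^{(k)}$ changes the left side of \eqref{lyap} by $O(\eta)$. This proves a) for small $\eta_0$.

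The iterates converge to a pair $(P^{(\infty)},K^{(\infty)})$ that solves the model's ARE and satisfies \eqref{lyap}. The powers of $\sqrt\gamma\hat A_k$, $0\le k\le\infty$, therefore decay geometrically, uniformly in $k$ and in the model. Put $\Delta_k=P^{(k)}-P^{(\infty)}\ge0$. Equations \eqref{square} and \eqref{mono} give
\begin{gather*}
\Delta_{k+1}\le\gamma\hat A_\infty^\top\Delta_k\hat A_\infty,\\
\Delta_{k+1}-\gamma\hat A_{k+1}^\top\Delta_{k+1}\hat A_{k+1}=(K^{(k+1)}-K^{(\infty)})^\top R_{P^{(\infty)}}(K^{(k+1)}-K^{(\infty)}).
\end{gather*}
The first relation gives uniform geometric decay. Since $\|K^{(k+1)}-K^{(\infty)}\|\le C\|\Delta_k\|$, the second gives $\|\Delta_{k+1}\|\le C\|\Delta_k\|^2$. Together they yield $\|\Delta_k\|+\|K^{(k)}-K^{(\infty)}\|\le C\lambda^{2^k}$ for some $\lambda<1$.

By \eqref{square}, a solution $X$ of the ARE with $R_X>0$ lies below the fixed point of $\mathcal T_Z$ whenever $\sqrt\gamma(\hat A-\hat BZ)$ is Schur. Two stabilizing solutions of this kind thus coincide. The derivative of the ARE with respect to $P$ is the invertible map $X\mapsto X-\gamma(A-BK)^\top X(A-BK)$. The implicit function theorem gives a smooth branch of such solutions near $(A,B)$, and uniqueness identifies it with $P^{(\infty)}$. Hence $\|P^{(\infty)}-P\|+\|K^{(\infty)}-K\|\le C\eta$, which proves c). The proof for $(F,\bar Q)$ is identical.
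\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Fix $\ell$ and $I\subset\{0,\dots,\ell-1\}$ with $|I|\ge0.9\ell$. If $|2^js|_{\mathbb Z}<1/4$, then binary digits $j+1$ and $j+2$ of $s$ after the point are equal. So the set of $s\in[1,4)$ with $|2^js|_{\mathbb Z}<1/4$ for all $j\in I$ is covered by at most $6\cdot2^{0.1\ell}$ dyadic intervals of length $2^{-\ell-1}$.

If $t$ and $\omega t$ lie in two given such intervals, their ratio $\omega$ lies in an interval of length at most $5\cdot2^{-\ell-1}$. There are at most $2^{0.47\ell}$ sets $I$, because the binary entropy of $0.1$ is below $0.47$. The $\omega\in[1,2]$ that fail at level $\ell$ for some $t$ therefore have measure at most
\[
2^{0.47\ell}\cdot36\cdot2^{0.2\ell}\cdot5\cdot2^{-\ell-1}=90\cdot2^{-0.33\ell}.
\]
The sum over $\ell\ge30$ is less than $1/2$, so some $\omega$ never fails.
\end{proof}

\section{Proofs of Lemma~\ref{lem:est} and Theorems~\ref{thm:main} and \ref{thm:cost}}\label{appB}
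We use two standard facts \cite{BLM}. If $\zeta$ is a centered Gaussian vector in $\mathbb R^q$ with covariance at most $s^2I$, then
\begin{equation}\label{gauss}
\Pr\{\|\zeta\|^2>s^2(2q+4t)\}\le e^{-t},\qquad \operatorname{Var}\varphi(\zeta)\le s^2\operatorname{Lip}(\varphi)^2
\end{equation}
for all $t\ge0$ and all real Lipschitz functions $\varphi$.

\begin{proof}[Proof of Lemma~\ref{lem:est}]
As $C_0\to\infty$, both $\beta$ and $L_*$ tend to infinity, uniformly in $N\ge2$ and $\En\ge C_0\log N$. We use a small number $\kappa\in(0,1)$. The constants below depend on neither $\kappa$ nor $\beta$. We fix $\kappa$ first and take $\beta$ large afterwards.

\emph{Step 1: the coarse model.} Let $\phi_k(A)$ be the response of $(A,B)$ to $v$ from the zero state. The matrix with columns $(\phi_k(A);v_k)$, $k<\tau$, has full row rank. To see this, suppose $b_1^\top\phi_k(A)+b_2^\top v_k=0$ for all $k<\tau$. The first $n+1$ equations give $b_2^\top\mathbf e_1=0$ and $b_1^\top A^jB\mathbf e_1=0$ for $j<n$. By Cayley--Hamilton the latter holds for all $j$, so the first pulse drops out of the later equations. Repeating for each pulse gives $b_2=0$, and $b_1=0$ by controllability. The same holds for $F$.

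Since $\log N\le CL_*$, with probability at least $1-\delta/5$ all initial states and all noises in the first $2\tau$ steps have norm at most $C\sqrt{L_*}$. Condition on such an outcome from now on.

Because $\sum_ia_i=0$, the first input does not excite the mean. Thus, uniformly in $i$ and $k\le\tau$,
\[
\frac{x_{ik}}{\sqrt\En a_i}=\phi_k(A)+O(\beta^{-1}),\qquad
\frac{x_{i,\tau+k}}{\sqrt\En}=\phi_k(F)+a_iA^k\phi_\tau(A)+O(\beta^{-1}).
\]
The rank property shows that $(A_i^0,B_i^0)$ has error $O(\beta^{-1})$. Hence \eqref{second} equals $\phi_k(F)+O(\beta^{-1})$, and $F_i^0$ has error $O(\beta^{-1})$ too.

For large $\beta$, each true entry of $h$ lies in every agent's search interval. Writing $\eta_i$ for the largest entrywise error of the current estimate, we have $\eta_i\le2\rho$ throughout the run. Since $H_F\ne H_A$, we also have
\[
c\le\langle M_i,M_i\rangle\le C,\qquad g_i:=\frac{\langle M_i,H_F-H_A\rangle}{\langle M_i,M_i\rangle}\in[1/2,2].
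\]

\emph{Step 2: state bounds.} We use the two operator norms induced by the Euclidean norm and by $\|x\|_\infty=\max_i\|x_i\|$. In both, $I\otimes X+\M\otimes X'$ has norm at most $\|X\|+\|X'\|$, and $\operatorname{diag}(X_i)$ has norm $\max_i\|X_i\|$.

With exact models, the first $n$ steps of a slot have a transition matrix of the form $(I-\M)\otimes X$. The next $n$ steps have one of the form $\M\otimes X'$. The product is zero. The coarse models perturb the feedback by block diagonal matrices of norm $O(\beta^{-1})$. So the transition matrix of a whole slot has both norms at most $C/\beta\le1/2$.

After time $2\tau$ the feedback gains are fixed. We can therefore write $x=x^s+x^w$ pathwise. Here $x^s$ is the response to $x_{2\tau}$ and the pulses, and $x^w$ is the response to the noise from time $2\tau$ on.

We have $\|x_{2\tau}\|_\infty\le C\beta\sqrt{L_*}$, so $\|x^s\|_\infty\le C\beta$ after the idle slots. From one later slot to the next, the amplitude level falls by at most a factor $\sqrt2$, also between stages. Summing a geometric series gives
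\begin{equation}\label{signal}
\|x_k^s\|_\infty\le C\beta_j\quad\text{throughout round }j.
\end{equation}

The linear map from the noise to $x^w$ is block triangular over the slots. Blocks at distance $r$ from the diagonal have norm at most $C2^{-r}$. Thus the entire process $x^w$ is centered Gaussian with covariance at most $CI$. For round $j$ of a given stage, endpoints included, define $W_{ij}\ge0$ by
\[
W_{ij}^2=\sum_{k\text{ in round }j}\big(\|x^w_{ik}\|^2+\|\avg_{i'}x^w_{i'k}\|^2\big).
\]
The number of steps in a round is bounded in terms of $n$ and $m$.

\emph{Step 3: what a probe measures.} Split \eqref{record} into the contributions of the pulse, of the noise from time $t$ on, and of $x_t$. This gives
\begin{equation}\label{probe}
Y_i=s_iH_A+(\avg_{i'}s_{i'})(H_F-H_A)+Z_i+\mathcal R_i.
\end{equation}
The vector $(Z_i)_i$ is the image of fresh noise under a linear map of norm at most $C$. This map is determined at the start of the stage and is the same for all its probes. The response to that fresh noise is $x^w_{t+k}-\mathbf A^kx_t^w$, so $\|Z_i\|\le CW_{ij}$.

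Each column of $\mathcal R_i$ has the form
\[
(\tilde p\,p_i^3)(A)(x_{it}-x_t^{(N)})+(\tilde p\,p_i^3)(F)x_t^{(N)},
\]
where the quotient polynomial $\tilde p$ has bounded coefficients. Cayley--Hamilton gives $\|p_i(A)\|+\|p_i(F)\|\le C\eta_i$. By \eqref{signal}, $\|\mathcal R_i\|\le C\eta_i^3(\beta_j+W_{ij})$.

Let $\bar z_j^S$ be the average of $z_{ij}$ over a group $S$, and let $S'$ be the other group. For $i\in S$, equations \eqref{relay} and \eqref{probe} yield
\begin{equation}\label{channel}
y_{ij}=g_i\bar z_j^{S'}+\xi_{ij}+r_{ij},\qquad|\xi_{ij}|\le CW_{ij}/\beta,\qquad|r_{ij}|\le C\eta_i^3(1+W_{ij}/\beta).
\end{equation}
Given the history before the two probes, the real and imaginary parts of $(\xi_{ij})_{i\in S}$ are independent and identically distributed. They are centered Gaussian vectors with covariance at most $C\beta_j^{-2}I$.

In the same way, $\hat\vartheta_i=\vartheta+\hat\xi_i+\hat r_i$. The vector $\hat\xi$ is conditionally centered Gaussian with covariance at most $C\beta_0^{-2}I$. The terms $\hat\xi_i,\hat r_i$ obey the bounds in \eqref{channel} with $j=0$.

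\emph{Step 4: the good events.} The map $f$ is $8$-Lipschitz, being the square of the projection of $4y$ onto the unit disk. It commutes with conjugation, and $f(e^{\iota\psi}y)=e^{2\iota\psi}f(y)$. With $\psi=\arg\bar z_j^{S'}$ and $\arg0=0$, define
\[
V_0^S=\frac1{|S|}\sum_{i\in S}\sin(2\pi\omega\hat\xi_i),\qquad
V_{j+1}^S=\frac1{|S|}\sum_{i\in S}\Im f\big(g_i|\bar z_j^{S'}|+e^{-\iota\psi}\xi_{ij}\big).
\]
The conditional law of $\hat\xi$ is symmetric. That of $(\xi_{ij})_{i\in S}$ is invariant under conjugation and under multiplication by $e^{-\iota\psi}$. Hence every $V_j^S$ has conditional mean zero. Each is a $CN^{-1/2}$-Lipschitz function of the corresponding Gaussian vector. By \eqref{gauss},
\[
\E(V_j^S)^2\le\frac{C}{N\beta_j^2}\le\frac{C2^j}{NL\beta^2}.
\]
Let $V$ be the sum of $2^{-j}|V_j^S|$ over $j<L$, both groups, both $\omega$ and all entries. Then $\E V\le C2^{-L_*}\sqrt{L_*/L}$. The stage lengths are distinct and $L_*/L\le L_*-L+1$, so
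\begin{equation}\label{EV}
\E\sum_{\text{stages}}2^LV\le C.
\end{equation}

In each stage, let $d_i$ be the largest $\ell\in\{0,\dots,L\}$ with $\sum_{j=L-\ell}^{L-1}W_{ij}^2\ge\kappa\beta^2\ell$. This sum is the squared norm of a centered Gaussian vector of dimension at most $C\ell$ and covariance at most $CI$. For large $\beta$, \eqref{gauss} gives $\Pr\{d_i=\ell\}\le\exp(-c\kappa\beta^2\ell)$. Hence $\E2^{5d_i}\le2$.

Each of the following events has probability at least $1-\delta/5$:
\begin{enumerate}
\item[(i)] $\avg_iW_{ij}^2\le\kappa\beta^2$ in every round of every stage;
\item[(ii)] $\sum_k\|x_{ik}^w\|^2\le CL_*$ for every $i$;
\item[(iii)] $V\le C2^{-L}$ and $\avg_i2^{5d_i}\le C2^L$ in every stage;
\item[(iv)] $4^{d_{i_0}}+\avg_i4^{d_i}\le C$ in the last stage.
\end{enumerate}
For (i), note that $\sum_iW_{ij}^2\le2\sum_{k\text{ in round }j}\|x_k^w\|^2$. By \eqref{gauss}, the failure probability is at most $CL_*\exp(-c\kappa N\beta^2)$. This tends to zero because $N\beta^2\ge4^{L_*-1}/L_*$. Event (ii) follows from \eqref{gauss} with $t=\log(5N/\delta)$ and a union bound. Events (iii) and (iv) follow from Markov's inequality, \eqref{EV} and $\sum_{\text{stages}}2^{-L}\le1$. We now work on the intersection of these events.

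\emph{Step 5: the group averages.} Fix a stage and put $b=(\avg_i\eta_i^6)^{1/2}$, using the errors at its start. Then $b\le8\rho^3$. By \eqref{channel}, (i) and Cauchy--Schwarz, the group averages of $|\xi_{ij}|$ and $|r_{ij}|$ are at most $C\sqrt\kappa$ and $Cb$. The same holds for $\hat\xi_i$ and $\hat r_i$. We claim that, for $j<L$,
\begin{equation}\label{phase}
\bar z_j^S=|\bar z_j^S|\,\chi(2^j\omega\vartheta)e^{\iota\theta_j^S},\qquad|\bar z_j^S|\ge\tfrac12,\qquad|\theta_j^S|\le C2^j(V+b).
\end{equation}

The number $\chi(-\omega\vartheta)\bar z_0^S$ is within $C(\sqrt\kappa+b)\le1/2$ of $1$. Its imaginary part has modulus at most $|V_0^S|+Cb$. So its modulus is at least $1/2$, and its argument satisfies $|\theta_0^S|\le2|V_0^S|+Cb$.

If $|\bar z_j^{S'}|\ge1/2$, then $f(g_i\bar z_j^{S'})=e^{2\iota\psi}$ for all $i\in S$. By the Lipschitz bound, $e^{-2\iota\psi}\bar z_{j+1}^S$ is again within $1/2$ of $1$. Its imaginary part has modulus at most $|V_{j+1}^S|+Cb$. We may therefore choose the angle so that
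\[
|\theta_{j+1}^S-2\theta_j^{S'}|\le2|V_{j+1}^S|+Cb.
\]
Dividing by $2^{j+1}$ and summing proves \eqref{phase}.

\emph{Step 6: decoding.} Suppose $b\le2^{-L}$. By (iii) and \eqref{phase}, $|\theta_j^S|\le\pi/8$ outside the last $\ell_1$ rounds, where $\ell_1$ is a constant. Consider a round outside these. If $|\xi_{ij}|+|r_{ij}|\le1/16$, the angle between $y_{ij}$ and $\bar z_j^{S'}$ is at most $\arcsin(1/4)<\pi/8$. In view of \eqref{channel} and $\eta_i\le2\rho$, the round can contradict $\vartheta$ only if $W_{ij}\ge c_1\beta$, for a constant $c_1>0$.

Take $\kappa\le c_1^2/40$. For $d_i<\ell\le L$, fewer than $\ell/40$ of the last $\ell$ rounds have $W_{ij}\ge c_1\beta$. So the depth of $\vartheta$ is at most $d_i+40\ell_1$. The depth of the decoded value $\vartheta'$ is no larger.

If $\vartheta'\ne\vartheta$, write $|\vartheta'-\vartheta|=t2^{\ell-L}$ with $t\in[1,2)$ and $\ell\in\mathbb Z$. Since $2\rho\le1$, we have $\ell\le L$. Suppose $\ell\ge30$ and $\ell>d_i+40\ell_1$. Then fewer than $\ell/10$ of the last $\ell$ rounds contradict $\vartheta$ or $\vartheta'$. Each remaining round $j$ among them satisfies $|2^j\omega(\vartheta'-\vartheta)|_{\mathbb Z}<1/4$ for both $\omega$. This is impossible by Lemma~\ref{lem:code}. Consequently the errors after the stage satisfy
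\begin{equation}\label{new}
\eta_i^+\le C2^{d_i-L}\qquad\text{for every }i.
\end{equation}

\emph{Step 7: induction and resources.} The condition $b\le2^{-L}$ holds in the first stage, where $L=1$. If it holds in some stage, then \eqref{new}, (iii) and $\eta_i^+\le2\rho$ give
\[
\avg_i(\eta_i^+)^6\le C\rho\,2^{-5L}\avg_i2^{5d_i}\le C\rho\,2^{-4L}\le2^{-4L}
\]
for large $\beta$. The next length is at most $2L$, so the condition holds again. In the last stage, \eqref{new} and (iv) show that the final errors satisfy $\eta_{i_0}^2+\avg_i\eta_i^2\le C4^{-L_*}\le C/(N\En)$.

There are $O(L_*)$ slots, which proves the duration bound. Component 1 costs energy at most $2m\En$. Each later input is a pulse or a bounded matrix times a sampled local state. During the idle slots, $\|x^s\|_\infty$ decays geometrically from $C\sqrt\En$. Since $\sum_j\beta_j^2\le3L\beta^2$ in each stage, \eqref{signal} and (ii) bound each agent's energy by $C(\En+L_*\beta^2+L_*)\le C\En$.
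\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:est} gives the duration bound and a). By \eqref{real}, the model of agent $i$ has error at most $C\eta_i\le C\rho$. For large $C_0$, Theorem~\ref{thm:pi} applies to both iterations of every agent. It gives b) and $\varepsilon_{ik}\le C(\eta_i+\lambda^{2^k})$, and c) follows from Lemma~\ref{lem:est}.

The plant enters the constants only through norm bounds, smallest singular values of full rank matrices, a lower bound on $\|H_F-H_A\|$, and the strict inequalities in Assumption~\ref{A3}. All of these are uniform on a small neighborhood.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
The stacked state weight is $(I-\M)\otimes Q+\M\otimes\bar Q$. Hence $\mathbf P=(I-\M)\otimes P+\M\otimes\Pi$ solves the stacked ARE, with gain $\mathbf K=I\otimes K+\M\otimes\bar K$. Completing squares gives, for every control in the class defining $J^*$,
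\begin{equation}\label{excess}
J_{soc}(u)=J^*+\E\sum_k\gamma^k\|u_k+\mathbf Kx_k\|^2_{I\otimes R+\gamma\mathbf B^\top\mathbf P\mathbf B}.
\end{equation}
The weight is positive definite, with norm bounded independently of $N$. The constant term is $J^*$ because $u=-\mathbf Kx$ belongs to the class.

Work on the event of Lemma~\ref{lem:est}, and put $\epsilon_i=\eta_i+(N\En)^{-1/2}$. The gains and the model of agent $i$ have error at most $C\epsilon_i$. Also $\avg_i\epsilon_i^2\le C/(N\En)$, and $\max_i\epsilon_i$ is small for large $C_0$. For a process $y$, write $|y|_\gamma^2=\E\sum_k\gamma^k\|y_k\|^2$. Put $X=\max_i|x_i|_\gamma$.

a) Write $u_i=-Kx_i-\bar Kx^{(N)}+v_i$, so that $|v_i|_\gamma\le C\epsilon_iX$. The deviations $x_i-x^{(N)}$ and the mean have system matrices $A-BK$ and $F-B(K+\bar K)$. Both are Schur after multiplication by $\sqrt\gamma$. Hence
\[
X\le C(1+\max_i|v_i|_\gamma)\le C(1+X\max_i\epsilon_i).
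\]
Applying this first on finite horizons gives $X\le C$. Now \eqref{excess} yields $J_{soc}-J^*\le C\sum_i\epsilon_i^2\le C/\En$.

b) Let $\bar x_k=(F-B(K+\bar K))^k\bar x_0$. Stability and the error bound give $|\bar x_i-\bar x|_\gamma\le C\epsilon_i$. Write $u_i=-Kx_i-\bar K\bar x+v_i$, so that $|v_i|_\gamma\le C\epsilon_i(1+X)$. The difference $e=x^{(N)}-\bar x$ satisfies
\[
e_{k+1}=(F-BK)e_k+B\avg_iv_{ik}+D\avg_iw_{ik},\qquad\E\|e_0\|^2\le C/N.
\]
The argument of a) again gives $X\le C$. Then $|e|_\gamma^2\le C(N^{-1}+\avg_i\epsilon_i^2)\le C/N$. Block $i$ of $u+\mathbf Kx$ is $\bar Ke+v_i$, so \eqref{excess} gives $J_{soc}-J^*\le C$.
\end{proof}

\section{Proof of Theorem~\ref{thm:low}}\label{appC}
\begin{proof}
The solution $P(t)$ is smooth along either segment. Put $A_K=A-BK$, and differentiate $P=\gamma A_K^\top PA_K+K^\top RK+Q$ at $t=0$. The terms containing $\dot K$ cancel because $\gamma B^\top PA_K=RK$. Using \eqref{are}, we obtain
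\[
\dot P-\gamma A_K^\top\dot PA_K=\begin{cases}-2K^\top RK&\text{on }\Theta_B,\\2(P-Q)&\text{on }\Theta_A.\end{cases}
\]
Thus $\dot P\ne0$. For small $t_0$, there is $c_2>0$ with $\|P(t)-P(t')\|\ge c_2|t-t'|$ on $[0,t_0]$.

In a)--c), let an agent switch permanently to zero input just before it would exceed energy $\En$. This changes no successful run, so we may assume that the energy bound always holds.

Put $t_1=3\varepsilon/c_2$. If $t_1>t_0$, all four conclusions are immediate. Otherwise the estimate distinguishes $t=0$ from $t=t_1$ with both error probabilities at most $1/4$. The two laws of the observations then have total variation distance at least $1/2$. By Pinsker's inequality \cite{Tsy}, their relative entropy $\mathrm{KL}$ is at least $1/2$.

a) The chain rule for Gaussian transitions gives
\[
\mathrm{KL}=\tfrac12t_1^2\,\E\sum_{i,k}\|Bu_{ik}\|^2_{\Sigma^{-1}}\le Ct_1^2N\En,
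\]
with the expectation taken at $t=0$. Hence $t_1\ge c(N\En)^{-1/2}$.

b) Write $\det(zI-A)\det(zI-F)=\sum_{r=0}^{2n}\alpha_rz^{2n-r}$, where $\alpha_0=1$. This polynomial does not depend on $t$ and annihilates $\mathbf A$. Extend all signals by zero to negative times, and let $y_k=\sum_r\alpha_rx_{1,k-r}$. By variation of constants, $y_k$ is a linear combination of $u_1,\avg_iu_i,w_1,\avg_iw_i$ at the preceding $2n$ times, with bounded coefficients. Hence $\E\sum_{k=1}^T\|y_k\|^2\le C_1(T+\En)$ for all $t\in[0,t_0]$.

Let $\mathcal K\subset\mathbb R^{nT}$ be the set of trajectories of agent $1$ with $\sum_k\|y_k\|^2\le4C_1(T+\En)$. It has probability at least $3/4$ for every $t$. The map from the trajectory to $(y_k)$ has determinant one. A Euclidean ball of radius $r$ has volume at most $e^{\pi r^2}$, since $\int e^{-\pi\|y\|^2}dy=1$. So $\operatorname{vol}\mathcal K\le e^{C(T+\En)}$.

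Given the entire past and the seed, $x_{1,k+1}$ is Gaussian with covariance $\Sigma$. Its density given only its own past and the seed is a mixture of such densities, and so is bounded by a constant. The trajectory of agent $1$ therefore has density at most $e^{CT}$ given the seed.

Choose $q\ge t_0/t_1$ points of $[0,t_0]$ spaced $t_1$ apart. For each of them, with probability at least $1/2$, the trajectory lies in $\mathcal K$ and the estimate is within $\varepsilon$ of $P(t)$. For a fixed seed, these events are disjoint subsets of $\mathcal K$. Summing and averaging over the seed gives $q/2\le e^{CT}\operatorname{vol}\mathcal K$, which proves b).

c) If $G=0$, the trajectory of agent $1$ depends only on its own noise and the seed. The computation in a), applied to this trajectory, gives $\mathrm{KL}\le Ct_1^2\En$.

d) The observations are equivalent to $x^{(N)}$ together with $\tilde x_i=x_i-x^{(N)}$, $i=1,2$. The process $x^{(N)}$ is independent of the deviations, and its law does not depend on $t$. The deviations satisfy
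\[
\tilde x_{i,k+1}=((1+t)A-BK_0)\tilde x_{ik}+B(v_{ik}-\avg_{i'}v_{i'k})+D(w_{ik}-\avg_{i'}w_{i'k}).
\]
Their joint noise covariance is $(I_2-\mathbf 1\mathbf 1^\top/N)\otimes\Sigma\ge\frac13I_2\otimes\Sigma$. Since $A-BK_0$ is Schur, at $t=0$ we have $\E\sum_{k<T}\|\tilde x_{ik}\|^2\le C(T+\En)$. The chain rule gives $\mathrm{KL}\le Ct_1^2(T+\En)$, which proves d).
\end{proof}

\begin{thebibliography}{99}
\bibitem{HCM07} M. Huang, P. E. Caines, and R. P. Malham\'e, ``Large-population cost-coupled LQG problems with nonuniform agents: Individual-mass behavior and decentralized $\varepsilon$-Nash equilibria,'' \emph{IEEE Trans. Autom. Control}, vol. 52, 2007.
\bibitem{LL07} J.-M. Lasry and P.-L. Lions, ``Mean field games,'' \emph{Jpn. J. Math.}, vol. 2, 2007.
\bibitem{HCM12} M. Huang, P. E. Caines, and R. P. Malham\'e, ``Social optima in mean field LQG control: Centralized and decentralized strategies,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
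\bibitem{WZZ20} B.-C. Wang, H. Zhang, and J.-F. Zhang, ``Mean field linear-quadratic control: Uniform stabilization and social optimality,'' \emph{Automatica}, vol. 121, 2020.
\bibitem{HY21} M. Huang and X. Yang, ``Linear quadratic mean field social optimization: Asymptotic solvability and decentralized control,'' \emph{Appl. Math. Optim.}, vol. 84, 2021.
\bibitem{AM15} J. Arabneydi and A. Mahajan, ``Team-optimal solution of finite number of mean-field coupled LQG subsystems,'' in \emph{Proc. IEEE CDC}, 2015.
\bibitem{XWS} Z. Xu, B.-C. Wang, and T. Shen, ``Mean field LQG social optimization: A reinforcement learning approach,'' arXiv:2410.15119.
\bibitem{GWW} L. Guo, B.-C. Wang, and G. Wang, ``Decentralized strategies for finite population LQG social control: A reinforcement learning approach,'' arXiv:2608.30244.
\bibitem{ZWC} H. Zhang, B.-C. Wang, and S. Chen, ``Reinforcement learning for discrete-time LQG mean field social control problems with unknown dynamics,'' arXiv:2507.01420.
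\bibitem{Gag} M. Gagrani, S. Sudhakara, A. Mahajan, A. Nayyar, and Y. Ouyang, ``Thompson sampling for linear quadratic mean-field teams,'' arXiv:2011.04686.
\bibitem{FedID} H. Wang, L. F. Toso, and J. Anderson, ``FedSysID: A federated approach to sample-efficient system identification,'' arXiv:2211.14393.
\bibitem{FedLQR} H. Wang, L. F. Toso, A. Mitra, and J. Anderson, ``Model-free learning with heterogeneous dynamical systems: A federated LQR approach,'' arXiv:2308.11743.
\bibitem{Wit} H. S. Witsenhausen, ``A counterexample in stochastic optimum control,'' \emph{SIAM J. Control}, vol. 6, 1968.
\bibitem{KPT} P. P. Khargonekar, K. Poolla, and A. Tannenbaum, ``Robust control of linear time-invariant plants using periodic compensation,'' \emph{IEEE Trans. Autom. Control}, vol. 30, 1985.
\bibitem{TN} C. Tepedelenlioglu and A. B. Narasimhamurthy, ``Robust distributed estimation over multiple access channels with constant modulus signaling,'' arXiv:0909.5450.
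\bibitem{FHK} O. Feinerman, B. Haeupler, and A. Korman, ``Breathe before speaking: Efficient information dissemination despite noisy, limited and anonymous communication,'' \emph{Distrib. Comput.}, vol. 30, 2017.
\bibitem{DKNV} N. D'Archivio, A. Korman, E. Natale, and R. Vacus, ``Fast and robust information spreading in the noisy PULL model,'' arXiv:2411.02560.
\bibitem{Kit} A. Yu. Kitaev, ``Quantum measurements and the Abelian stabilizer problem,'' arXiv:quant-ph/9511026.
\bibitem{CW} B. Chen and G. W. Wornell, ``Analog error-correcting codes based on chaotic dynamical systems,'' \emph{IEEE Trans. Commun.}, vol. 46, 1998.
\bibitem{Sch} L. J. Schulman, ``Coding for interactive communication,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
\bibitem{FGOS} M. Franklin, R. Gelles, R. Ostrovsky, and L. J. Schulman, ``Optimal coding for streaming authentication and interactive communication,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
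\bibitem{Kle} D. L. Kleinman, ``Stabilizing a discrete, constant, linear system with application to iterative methods for solving the Riccati equation,'' \emph{IEEE Trans. Autom. Control}, vol. 19, 1974.
\bibitem{Hew} G. Hewer, ``An iterative technique for the computation of the steady state gains for the discrete optimal regulator,'' \emph{IEEE Trans. Autom. Control}, vol. 16, 1971.
\bibitem{BM} J. Bu and M. Mesbahi, ``Global convergence of policy gradient algorithms for indefinite least squares stationary optimal control,'' arXiv:2002.05023.
\bibitem{MTR} H. Mania, S. Tu, and B. Recht, ``Certainty equivalence is efficient for linear quadratic control,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
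\end{thebibliography}
\end{document}
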